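\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}_n}
\newcommand{\cF}{\mathcal{F}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\begin{document}

\title{\bf The exact cost of dimension in testing a parametric conditional variance with Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Li and Tan (2022) check a parametric variance function through the distance covariance between covariates and standardized residuals, and argue that their test is little affected by the dimension. We compute this effect exactly, for their test and for the best possible test, when the error density is regular, the covariates are $N(0,I_p)$, and $p\to\infty$ at any rate. The alternatives multiply the null variance by $1+\delta_n s(X)$, where $\delta_n s$ is uniformly small and $s$ is centered, has variance at least one, and is $L$-Lipschitz with $k<L^2<k+1$ for an integer $k\ge1$. We show that the detection boundary is $n\delta_n^2\asymp p^{k/2}$ and find the limiting maximin power on it. In smooth models with a fixed number of parameters, the boundary for the bootstrap distance covariance test is $n\delta_n^2\asymp p^{k-1/2}$, and we also find its limiting worst-case power. Its sample size can therefore be reduced by an explicit constant times $p^{(k-1)/2}$, and by no more.
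\end{abstract}

\section{Introduction}
Weighted estimation and prediction intervals rely on a model for the conditional variance, and such a model has to be checked. We work with
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\varepsilon,
\end{equation}
where $X\in\R^p$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. The hypothesis is that $\sigma^2$ lies in a given parametric family.

Wang and Zhou (2007) tested this hypothesis by kernel smoothing, while Dette et al.\ (2007) and Koul and Song (2010) used empirical processes. Hu, Li and Tan (2022) proposed the distance covariance of Sz\'ekely et al.\ (2007) between $X$ and the standardized residual. They give two reasons for it: the test detects alternatives at distance $1/\sqrt n$, and it is less sensitive to $p$ than its competitors. Their theory keeps $p$ fixed, so the effect of the dimension is hidden in the constant in front of $1/\sqrt n$. We ask how large this constant is for their test, and how small it can be for any test.

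Three lines of work bear on this question. The first is minimax testing. Kotekal and Kundu (2023) found separation rates for heteroscedasticity with one covariate, and Arias-Castro et al.\ (2018) stressed that alternatives in a fixed direction conceal the curse of dimensionality. Sharp asymptotics under $L^2$ separation are known for ellipsoids in Gaussian white noise (Ermakov, 1990), also with a growing number of variables (Ingster and Suslina, 2005). A Lipschitz ball is not an ellipsoid, and we know of no earlier exact power under $L^2$ separation for it.

The second line concerns distance statistics in high dimension; see Zhu et al.\ (2020) and Gao et al.\ (2021). Han and Shen (2021) obtained the power of distance covariance against jointly Gaussian alternatives, where it is rate optimal. Yan and Zhang (2023) showed that the related two-sample tests miss differences in higher moments until $n$ exceeds certain half-integer powers of $p$. These results do not compare the tests with the best test over a smoothness class.

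The third line concerns Lipschitz functions of many variables. Bizeul and Klartag (2025) determined their entropy under the Gaussian measure, up to an unspecified constant in the exponent of $p$. Our question needs the exponent itself, and the constant in front as well.

In this paper we take $X\sim N(0,I_p)$, as in the simulations of Hu, Li and Tan. We consider local departures of size $\delta$ in $L$-Lipschitz directions, where $k<L^2<k+1$. Under the assumptions of Section 3, the worst-case powers at level $\alpha$ are, up to $o(1)$,
\begin{align*}
&\Phi\Big((k+1-L^2)\,I\sqrt{k!/2}\;\frac{n\delta^2}{p^{k/2}}-z_\alpha\Big)&&\text{for the best test,}\\
&\Phi\Big((k+1-L^2)\,\frac{J\,\Gamma(k-\frac12)}{\sqrt{2\pi V}}\;\frac{n\delta^2}{p^{k-1/2}}-z_\alpha\Big)&&\text{for the distance covariance test.}
\end{align*}
Here $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $I,J,V$ depend only on the error density. The second formula includes the estimation of a fixed number of parameters and the residual bootstrap.

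The main step is to show that, in high dimension, a pointwise bound on the gradient helps the statistician no more than a bound on its mean square. The gradient of a random spherical harmonic has almost constant length, and its Hessian is small. After truncation, the harmonic can therefore be changed on a set of exponentially small measure so that its Lipschitz constant is almost its root mean square gradient. Lange et al.\ (2026, Lemma 5.1) use boundedness and the extension theorem of McShane (1934) in a similar way, in a learning algorithm.

Section 2 sets up the alternatives and the statistics. Section 3 gives the lower bound, a test that meets it, and the power of distance covariance. Section 4 treats the bootstrap and compares the two tests, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

\section{Test statistic construction}
We observe $n$ independent copies of $(X,Y)$ from (\ref{model}), with $X\sim N(0,I_p)$. Throughout, $p=p_n\to\infty$ and $0<\delta=\delta_n\to0$. No relation between $n$ and $p$ is imposed, so $p$ may grow arbitrarily slowly. We fix $\alpha\in(0,1)$, an integer $k\ge1$ and a number $L>0$ with $k<L^2<k+1$, and put
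\[
\kappa=k+1-L^2\in(0,1).
\]
Let $\sigma_0^2=\sigma^2(\cdot,\theta_0)$ be a member of the null family, and let $\varepsilon$ have a fixed density $f$. The alternatives are
\[
H_{1n}:\quad \sigma^2(x)=\sigma_0^2(x)\{1+\delta s(x)\},\qquad s\in\cS,
\]
where
\[
\cS=\big\{s:\ \mathrm{Lip}(s)\le L,\ \ Es^2(X)\ge1,\ \ E[s(X)w(X)]=0,\ \ \sup|s|\le\delta^{-1/2}\big\}.
\]
The Lipschitz constant refers to the Euclidean norm. The vector $w$ has first entry $1$. Its other entries remove the directions that a fit of the null model would absorb; for least squares these are spanned by the entries of $\sigma_0^2\,\partial_\theta\sigma^2(\cdot,\theta_0)$. The last constraint makes the alternative local at every $x$.

As in Hu, Li and Tan (2022), a test may not rely on exact knowledge of the error law. We need only a small neighborhood of $f$. Let $\cF$ consist of the laws of $(1+\delta\zeta)^{1/2}\varepsilon$, where $\zeta$ is independent of $\varepsilon$, $E\zeta=0$, $E\zeta^2\le L^2$ and $|\zeta|\le\delta^{-1/2}$. These laws have mean zero and variance one, and they tend to $f$. The null hypothesis is
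\[
H_{0n}:\quad \sigma=\sigma_0\ \text{ and the error law is in }\cF.
\]
A sequence of tests has \emph{asymptotic level} $\alpha$ if its largest rejection probability under $H_{0n}$ has upper limit at most $\alpha$. We write $P_s$ and $E_s$ for the alternative $s$.

The statistic of Hu, Li and Tan can be written as
\[
\hat U_n=\frac1{n(n-3)}\sum_{i\ne j}A_{ij}|\hat\eta_i-\hat\eta_j|,\qquad
\hat\eta_i=\frac{Y_i-m(X_i,\hat\beta)}{\sigma(X_i,\hat\theta)}.
\]
Here $A_{ii}=0$ and, with $d_{ij}=\|X_i-X_j\|$,
\[
A_{ij}=d_{ij}-\frac{\sum_l d_{il}+\sum_l d_{jl}}{n-2}+\frac{\sum_{l,l'}d_{ll'}}{(n-1)(n-2)},\qquad i\neq j.
\]
The rows of $A$ sum to zero, so the residual distances need no centering.

We compare $\hat U_n$ with a statistic that uses the weights of Ermakov (1990) in the Hermite basis. Let $\Pi_j$ be the orthogonal projection on the Hermite polynomials of total degree $j$. Its rank is $N_j=\binom{p+j-1}{j}$, and its kernel is given by Mehler's formula
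\begin{equation}\label{mehler}
\sum_{j\ge0}r^j\Pi_j(x,y)=(1-r^2)^{-p/2}\exp\Big\{\frac{2r\,x^\top y-r^2(\|x\|^2+\|y\|^2)}{2(1-r^2)}\Big\},\qquad |r|<1.
\end{equation}
Let $\psi$ have a bounded second derivative, with $E\psi(\varepsilon)=0$ and $E\psi^2(\varepsilon)=1$. Define
\[
K_H(x,y)=\frac1{\sqrt{2N_k}}\sum_{j=1}^k(k+1-j)\Pi_j(x,y),\qquad
T_n=\frac1{n-1}\sum_{i\ne j}K_H(X_i,X_j)\psi(\check\eta_i)\psi(\check\eta_j).
\]
The residuals $\check\eta_i=\{Y_i-\check m(X_i)\}/\check\sigma(X_i)$ use estimators from an independent pilot sample. Setting aside $o(n)$ observations for this purpose changes none of the limits below. The simplest choice of $\psi$ is $(y^2-1)/\sqrt{\mathrm{var}(\varepsilon^2)}$.

\section{Main results}
\subsection{The power of the best test}
Let $f_t$ be the density of $(1+t)^{1/2}\varepsilon$. Constants denoted by $C$ do not depend on $n$.

{\bf Assumption 1.} The density $f$ is positive, bounded and continuously differentiable, $E\varepsilon^8<\infty$, and for some $t_0\in(0,1)$,
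\[
\int\sup_{|t|,|t'|\le t_0}\frac{\{\partial_tf_t(y)\}^2}{f_{t'}(y)}\,dy<\infty .
\]

{\bf Assumption 2.} The length of $w$ is fixed and $E\|w(X)\|^2\le C$. There is a vector function $v$ with $\sup\|v\|+\mathrm{Lip}(v)\le C$ such that $E[w(X)v(X)^\top]$ is the identity matrix.

Assumption 1 holds for the standardized normal and logistic laws, and for Student laws with more than eight degrees of freedom. Assumption 2 holds for $w=1$. It also holds if the entries of $w$ are fixed, linearly independent, square integrable functions of finitely many coordinates, because bounded Lipschitz functions are dense in $L^2$. Put
\[
I=\tfrac14E\{1+\varepsilon f'(\varepsilon)/f(\varepsilon)\}^2,\qquad I_\psi=\tfrac14\{E\varepsilon\psi'(\varepsilon)\}^2 .
\]
Our first result bounds the power of every test, including tests that know $m$, $\sigma_0$ and $f$. It therefore covers parametric and nonparametric regression functions alike.

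\begin{theorem}\label{lower}
Let Assumptions 1 and 2 hold, and let $n\delta^2/p^{k/2}\to c\in[0,\infty)$. Every sequence of tests $\phi_n$ of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{s\in\cS}E_s\phi_n\ \le\ \Phi\big(c\kappa I\sqrt{k!/2}-z_\alpha\big).
\]
\end{theorem}

Some uncertainty about the error law is needed here. The variable $\eta=\{Y-m(X)\}/\sigma_0(X)$ has $E_s\eta^4=E\varepsilon^4\{1+\delta^2Es^2(X)\}$. If the error law were known exactly, this moment would give a consistent test in any dimension once $n\delta^4\to\infty$. Kotekal and Kundu (2023) exploit a known error law in this way.

To attain the bound we need a condition on the pilot estimators. In Assumptions 3 and 4, the stochastic orders are required along every sequence of laws from $H_{0n}$ or $H_{1n}$.

{\bf Assumption 3.} The function $\check r=|\sigma_0/\check\sigma-1|+|m-\check m|/\check\sigma$ satisfies $\sup\check r=o_p(1)$ and $\int\check r^{\,2}dP_X=o_p(p^{k/2}/n)$.

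This is trivial when $m$ and $\sigma_0$ are known. The squared error that it allows exceeds the parametric order $1/n$ by almost the factor $p^{k/2}$.

\begin{theorem}\label{upper}
Let Assumptions 1--3 hold, let $I_\psi>0$, and let $n\delta^2/p^{k/2}\to c\in[0,\infty]$. The test that rejects when $T_n>z_\alpha$ has asymptotic level $\alpha$, and
\[
\liminf_{n\to\infty}\ \inf_{s\in\cS}P_s(T_n>z_\alpha)\ \ge\ \Phi\big(c\kappa I_\psi\sqrt{k!/2}-z_\alpha\big).
\]
Moreover $\sup_\psi I_\psi=I$. For normal errors, $\psi(y)=(y^2-1)/\sqrt2$ gives $I_\psi=I=1/2$.
\end{theorem}

Thus the bound in Theorem~\ref{lower} cannot be lowered. The exponent of $p$ jumps each time $L^2$ passes an integer, and the constant $\kappa$ falls to zero as the next jump approaches.

\subsection{The power of the distance covariance test}
We now take $m=m(\cdot,\beta_0)$, and write $\gamma=(\beta,\theta)$ and $\hat\gamma=(\hat\beta,\hat\theta)$. The sample is not split.

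{\bf Assumption 4.} The dimension of $\gamma$ is fixed. On a ball of fixed radius around $\gamma_0$, the first and second derivatives in $\gamma$ of $m(x,\beta)/\sigma_0(x)$ and $\log\sigma(x,\theta)$ are bounded uniformly in $x$ and $n$. Also $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.

The constraint $E[sw]=0$ is what makes the last condition natural under $H_{1n}$, since it keeps the least squares equations unbiased at $\gamma_0$. The simplest example is $m=\beta$, $\sigma^2=\theta$ and $w=1$, with the sample mean and variance. Put
\[
J=\tfrac12\int y^2f^2(y)\,dy,\qquad V=dCov^2(\varepsilon,\varepsilon).
\]

\begin{theorem}\label{dcov}
Let Assumptions 1, 2 and 4 hold.\\
(1). Along every sequence of laws from $H_{0n}$, $n\hat U_n\to N(0,V)$ in distribution.\\
(2). If $n\delta^2/p^{k-1/2}\to c\in[0,\infty]$, then
\begin{equation}\label{dpower}
\lim_{n\to\infty}\ \inf_{s\in\cS}P_s\big(n\hat U_n>z_\alpha\sqrt V\big)=\Phi\Big(c\kappa\,\frac{J\,\Gamma(k-\frac12)}{\sqrt{2\pi V}}-z_\alpha\Big).
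\end{equation}
\end{theorem}

The loss has a simple source. The null variance of $n\hat U_n$ comes from the linear part of the distance kernel. The hardest alternatives have degrees $k$ and $k+1$, and the kernel gives degree $k$ a weight of order only $p^{1/2-k}$.

We do not use the expansions of Hu, Li and Tan. The local limit displayed in their Theorem 3.2 depends on the alternative only through the shift of $\hat\theta$. It omits the direct effect of the alternative on the residuals, which is what produces the power in (\ref{dpower}).

\section{Bootstrap approximation}
Hu, Li and Tan calibrate their test as follows. They draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ with replacement from the $\hat\eta_i$, after standardizing these to mean zero and variance one. They then set $Y_i^*=m(X_i,\hat\beta)+\sigma(X_i,\hat\theta)\varepsilon_i^*$, and compute $\hat\gamma^*$ and $\hat U_n^*$ from the pairs $(X_i,Y_i^*)$. Let $c_n^*$ be the upper $\alpha$ quantile of $n\hat U_n^*$ given the data.

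\begin{theorem}\label{boot}
Let Assumptions 1, 2 and 4 hold, and let $\hat\gamma^*-\hat\gamma=O_p(n^{-1/2})$ along every sequence of laws from $H_{0n}$ or $H_{1n}$. Along these sequences, $c_n^*\to z_\alpha\sqrt V$ in probability. The test that rejects when $n\hat U_n>c_n^*$ has asymptotic level $\alpha$. If $n\delta^2/p^{k-1/2}\to c\in[0,\infty]$, its worst-case power tends to the right side of (\ref{dpower}).
\end{theorem}

Suppose that the assumptions of Theorems~\ref{upper} and \ref{boot} hold. If $k\ge2$ and $p^{k/2}\ll n\delta^2\ll p^{k-1/2}$, the worst-case power of the bootstrap test tends to $\alpha$, while that of $T_n$ tends to one. For any $k$, the sample sizes at which the bootstrap test and the best test reach a given worst-case power in $(\alpha,1)$ have asymptotic ratio
\[
\frac{I\sqrt V}{J}\cdot\frac{\sqrt{\pi\,k!}}{\Gamma(k-\frac12)}\cdot p^{(k-1)/2}.
\]
For normal errors, $J=1/(8\sqrt\pi)$ and $V=(4/\pi)(1+\pi/3-\sqrt3)$; see Sz\'ekely et al.\ (2007) for the latter. This gives the following values.
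\begin{center}
\begin{tabular}{lccc}
\hline
 & $1<L^2<2$ & $2<L^2<3$ & $3<L^2<4$\\
\hline
Order of $n\delta^2$, best test & $p^{1/2}$ & $p$ & $p^{3/2}$\\
Order of $n\delta^2$, distance covariance & $p^{1/2}$ & $p^{3/2}$ & $p^{5/2}$\\
Ratio of sample sizes & $4.49$ & $12.7\sqrt p$ & $14.7\,p$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}
For Gaussian covariates and Lipschitz directions, the constant in front of the rate $1/\sqrt n$ grows like $p^{k/4}$ for the best test and like $p^{(2k-1)/4}$ for the distance covariance test. The latter has the optimal order only for $k=1$, where the Lipschitz condition forces every alternative to have a linear component.

These are asymptotic worst-case statements, so they do not conflict with good power in particular directions at small $p$. The statistic $T_n$ uses $k$ and the law of $X$, and $\psi$ is standardized under $f$. We have not treated integer values of $L^2$ or other covariate laws. We have also not found the exact power of $\hat U_n$ with a nonparametric mean or a growing number of parameters, although Theorem~\ref{lower} bounds it whenever the level is maintained.

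\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
[1] Arias-Castro, E., B. Pelletier, and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. Journal of Nonparametric Statistics 30, 448--471.

[2] Bizeul, P. and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[3] Dai, F. and Y. Xu (2013). Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer.

[4] de Jong, P. (1987). A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields 75, 261--277.

[5] Dette, H., N. Neumeyer, and I. Van Keilegom (2007). A new test for the parametric form of the variance function in non-parametric regression. Journal of the Royal Statistical Society B 69, 903--917.

[6] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. Theory of Probability and Its Applications 35, 667--679.

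[7] Gao, L., Y. Fan, J. Lv, and Q.-M. Shao (2021). Asymptotic distributions of high-dimensional distance correlation inference. Annals of Statistics 49, 1999--2020.

[8] Han, Q. and Y. Shen (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

[9] Hu, Y., H. Li, and F. Tan (2022). Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

[10] Ingster, Yu. I. and I. A. Suslina (2005). On estimation and detection of smooth functions of many variables. Mathematical Methods of Statistics 14, 299--331.

[11] Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. Combinatorics, Probability and Computing 4, 369--405.

[12] Kotekal, S. and S. Kundu (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

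[13] Koul, H. L. and W. Song (2010). Conditional variance model checking. Journal of Statistical Planning and Inference 140, 1056--1072.

[14] Lange, J., C. Marcussen, and A. Vasilyan (2026). Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700.

[15] McShane, E. J. (1934). Extension of range of functions. Bulletin of the American Mathematical Society 40, 837--842.

[16] Sz\'ekely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. Annals of Statistics 35, 2769--2794.

[17] Wang, L. and X.-H. Zhou (2007). Assessing the adequacy of variance function in heteroscedastic regression models. Biometrics 63, 1218--1225.

[18] Yan, J. and X. Zhang (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. Biometrika 110, 411--430.

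[19] Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. Annals of Statistics 48, 3366--3394.
\par}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $X'$ be an independent copy of $X$, and let $Z\sim N(0,1)$. We write $\|u\|_q$ for the $L^q(P_X)$ norm of a function with values in a separable Hilbert space, and $E_X$ for integration over $X$ alone. We use three standard Gaussian facts.
\begin{itemize}
\item $E\|\nabla u\|^2=\sum_jj\|\Pi_ju\|_2^2$ for Lipschitz $u$.
\item $\|P\|_4\le3^{j/2}\|P\|_2$ for polynomials of degree $j$. By duality, $\|\Pi_ju\|_2\le3^{j/2}\|u\|_{4/3}$.
\item $Ee^{h-Eh}\le e^{\mathrm{Lip}(h)^2/2}$ for a real function $h$ of a standard normal vector.
\end{itemize}
Put $\cE(u)=\sum_{j=1}^k(k+1-j)\|\Pi_ju\|_2^2$. Then $\sqrt{\cE}$ is a seminorm and $\cE(u)\le k\|u\|_2^2$. By the first fact, every $s\in\cS$ has $\|s\|_2\le L$ and
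\begin{equation}\label{poinc}
\cE(s)\ge(k+1)\|s\|_2^2-E\|\nabla s\|^2\ge\kappa .
\end{equation}
If $g$ is a fixed Hilbert-valued function that is $C^1$ near $0$ with $g(0)=0$, and $\sup|s|\le\delta^{-1/2}$, then uniformly in $s$,
\begin{equation}\label{lin}
\|g(\delta s)/\delta-g'(0)s\|_2=o(1)\|s\|_2 .
\end{equation}

\subsection*{The least favorable directions}
Let $\mathcal Y_{j1},\dots,\mathcal Y_{jD_j}$ be an orthonormal basis of the spherical harmonics of degree $j$, viewed as functions of $x/\|x\|$. We recall the following from Dai and Xu (2013, Chapter 1). We have $D_j\sim p^j/j!$ and $\sum_l\mathcal Y_{jl}^2=D_j$. The spherical Laplacian acts on these functions with eigenvalue $-j(j+p-2)$, and they span an irreducible representation of the orthogonal group. Write $D=D_k$.

Fix $a\in(0,1)$ and $b>1$ with $b^2(k+1-a)<L^2$. We can make $ab^2$ as close to $\kappa$ as we wish. With independent standard normal variables $\xi=(\xi_{jl})$, put
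\[
G_j=D_j^{-1/2}\sum_l\xi_{jl}\mathcal Y_{jl},\qquad G=\sqrt a\,G_k+\sqrt{1-a}\,G_{k+1}.
\]
Each $G(x)$ is standard normal. The covariance kernel $R$ of $G$ has eigenvalues $a/D_k$ and $(1-a)/D_{k+1}$, with multiplicities $D_k$ and $D_{k+1}$. Hence $\|R\|_\op\le1/D$ and $ER^2(X,X')\le1/D$.

For Hilbert-valued $g$ with $Eg(Z)=0$ and real $u$, we claim that
\begin{equation}\label{weak}
E_\xi\big\|E_X[u(X)g(G(X))]\big\|^2\le D^{-1}\|u\|_2^2\,E\|g(Z)\|^2 .
\end{equation}
If $g_j$ are the coefficients of $g$ in the orthonormal Hermite basis, the left side equals
\[
\sum_{j\ge1}\|g_j\|^2E[u(X)u(X')R(X,X')^j].
\]
Write $R(x,y)^{j-1}=\sum_le_l(x)e_l(y)$ with $\sum_le_l^2=1$. The expectation is then $\sum_l\langle ue_l,R\,ue_l\rangle\le\|u\|_2^2/D$, which proves (\ref{weak}).

Let $h_j(x)=\|x\|^j/(E\|X\|^{2j})^{1/2}$, so that $\|h_j-1\|_2\to0$. The function $h_jG_j$ is a homogeneous harmonic polynomial, and so it lies in the range of $\Pi_j$. The length and direction of $X$ are independent, and $\|G_j\|_2\to1$ in probability. Therefore
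\begin{equation}\label{EG}
\cE(G)\to a\quad\text{in probability.}
\end{equation}
Finally, let $M=\min(p^{1/4},\delta^{-1/4})$, and let $\tau(z)$ be $bz$ truncated to $[-M,M]$.

\begin{lemma}\label{field}
Under Assumption 2, there are functions $s_\xi$ and events $\Omega_n$ with $P(\Omega_n)\to1$ such that $s_\xi\in\cS$ on $\Omega_n$ and $E_\xi[1_{\Omega_n}\|s_\xi-\tau(G)\|_2^2]\le C/D$.
\end{lemma}

\begin{proof}
\emph{Second derivatives.} On each great circle, $G$ is a trigonometric polynomial of degree at most $k+1$. By Bernstein's inequality, its $j$th derivative along the circle is at most $(k+1)^j\sup|G|$. So $\sup|G|$ is at most twice the maximum of $|G|$ over a geodesic $1/(2k+2)$-net of the sphere. There is such a net with at most $C^p$ points. A union bound gives $\sup|G|\le C\sqrt p$ with probability tending to one, and we work on this event.

When $x$ moves along a line at unit speed, its polar angle has first and second derivatives at most $\|x\|^{-1}$ and $\|x\|^{-2}$. Hence
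\begin{equation}\label{hess}
\|\nabla^2G(x)\|_\op\le C\sup|G|/\|x\|^2\le C/\sqrt p\qquad\text{for }\|x\|\ge\sqrt p/2 .
\end{equation}

\emph{First derivatives.} By rotation invariance, $\nabla G(x)$ is an isotropic Gaussian vector in the hyperplane orthogonal to $x$. Its mean square length is
\[
\frac{ak(k+p-2)+(1-a)(k+1)(k+p-1)}{\|x\|^2}=\frac{(k+1-a)p+O(1)}{\|x\|^2}.
\]
Choose $b\sqrt{k+1-a}<L_1<L_2<L$, and let
\[
\mathcal A=\{x:\ \|x\|\ge\tfrac34\sqrt p,\ \ b\|\nabla G(x)\|\le L_1\}.
\]
Chi-square tail bounds for $\|X\|^2$ and for the gradient give $E_\xi P_X(\mathcal A^c)\le Ce^{-p/C}$.

\emph{Extension.} We show that $\tau(G)$ is $L_2$-Lipschitz on $\mathcal A$ for large $p$. Let $x,y\in\mathcal A$. If $\|x-y\|\ge2M/L_1$, the bound $|\tau|\le M$ suffices. Otherwise $\|x-y\|\le Cp^{1/4}$, so (\ref{hess}) holds on the segment from $x$ to $y$, and
\[
b|G(y)-G(x)|\le L_1\|x-y\|+Cp^{-1/2}\|x-y\|^2\le L_2\|x-y\|.
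\]
Let $s_0(x)$ be $\inf_{y\in\mathcal A}\{\tau(G(y))+L_2\|x-y\|\}$ truncated to $[-M,M]$. This function is $L_2$-Lipschitz and equals $\tau(G)$ on $\mathcal A$. Thus $\|s_0-\tau(G)\|_2^2\le4\sqrt p\,P_X(\mathcal A^c)$, and the right side has expectation $o(1/D)$.

\emph{Constraints.} Put $s_\xi=s_0-v^\top E_X[ws_0]$, so that $E_X[ws_\xi]=0$. Since $E\tau(Z)=0$, (\ref{weak}) and the last bound show that $E_X[ws_0]$ has second moment $O(1/D)$ on our event. This gives the stated $L^2$ bound. It also gives $\mathrm{Lip}(s_\xi)\le L_2+o_p(1)$ and $\sup|s_\xi|\le M+o_p(1)$. Lastly, (\ref{weak}) with $u=1$ and $g=\tau^2-E\tau^2(Z)$ shows that $\|s_\xi\|_2^2\to b^2>1$ in probability. So $s_\xi\in\cS$ with probability tending to one.
\end{proof}

\subsection*{Quadratic statistics}
Call a sequence of positive semidefinite kernels $K$ \emph{admissible} if
\[
EK(x,X)=0,\qquad EK^2(X,X')\to\tfrac12,\qquad EK^4(X,X')\le C,\qquad\|K\|_\op\to0,
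\]
where $K$ acts on $L^2(P_X)$. Put $Q_K(u)=E[K(X,X')\langle u(X),u(X')\rangle]$. Then $\sqrt{Q_K}$ is a seminorm that vanishes on constants. The kernel $K_H$ is admissible by the moment inequality for polynomials, and $Q_{K_H}=\cE/\sqrt{2N_k}$.

Let $K_D(x,y)=-\|x-y\|+E\|x-X\|+E\|X-y\|-E\|X-X'\|$, which is positive semidefinite. We have
\[
\|x-y\|=\sqrt{2p}+\frac{\|x-y\|^2-2p}{2\sqrt{2p}}-\frac{(\|x-y\|-\sqrt{2p})^2}{2\sqrt{2p}},
\]
and all moments of $\|X-X'\|-\sqrt{2p}$ are bounded. So $K_D(x,y)$ equals $x^\top y/\sqrt{2p}$ plus a kernel of $L^4$ norm $O(p^{-1/2})$. It follows that $K_D$ is admissible, with $\|K_D\|_\op\le Cp^{-1/2}$. Its trace is $E\|X-X'\|\le\sqrt{2p}$.

For a vector $\mu=(\mu_i)$ of Hilbert space elements, we write $\|\mu\|^2=\sum_i\|\mu_i\|^2$ and $\langle\mu,B\mu\rangle=\sum_{i,j}B_{ij}\langle\mu_i,\mu_j\rangle$. All matrices $B$ below are symmetric with zero diagonal.

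\begin{lemma}\label{quad}
(1). Let $B$ be nonrandom, with $\|B\|_F^2\to1/2$ and $\|B\|_\op\to0$. Let $(\Psi_i,\Psi_i^0)$ be independent pairs with $\max_iE\|\Psi_i-\Psi_i^0\|^2\to0$. Suppose that the $\Psi_i^0$ have a fixed nondegenerate law with mean zero and finite fourth moment. With $\mu_i=E\Psi_i$,
\[
\langle\Psi,B\Psi\rangle=W_n+\langle\mu,B\mu\rangle+O_p(\|B\mu\|),\qquad W_n\to N\big(0,E\langle\Psi_1^0,\Psi_2^0\rangle^2\big)\text{ in distribution}.
\]
(2). Let $K$ be admissible and $B_{ij}=K(X_i,X_j)/(n-1)$ for $i\ne j$. Then $\|B\|_F^2\to1/2$ and $\|B\|_\op\to0$ in probability. If $\mu_i=\mu(X_i)$ with $\sup_x\|\mu(x)\|\to0$, and $q_n=nQ_K(\mu)$, then
\[
\langle\mu,B\mu\rangle=q_n+o_p(1+q_n),\qquad\|B\mu\|=o_p(1+q_n).
\]
(3). For $K=K_D$, part (2) also holds for the matrix $-A/(n-3)$.
\end{lemma}

\begin{proof}
(1). Let $\Psi^\circ=\Psi-\mu$ and $W_n=\langle\Psi^\circ,B\Psi^\circ\rangle$. The cross term $2\langle\Psi^\circ,B\mu\rangle$ has variance at most $C\|B\mu\|^2$. The difference $W_n-\langle\Psi^0,B\Psi^0\rangle$ is a sum of uncorrelated terms indexed by unordered pairs, and its second moment is $o(\|B\|_F^2)$.

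Let $W_{ij}=B_{ij}\langle\Psi_i^0,\Psi_j^0\rangle$. The variance of $\sum W_{ij}$ tends to $E\langle\Psi_1^0,\Psi_2^0\rangle^2>0$. By de Jong (1987, Proposition 3.2), this degenerate sum is asymptotically normal if the sums of $EW_{ij}^4$, of $EW_{ij}^2W_{il}^2$, and of $EW_{ij}W_{jl}W_{lm}W_{mi}$ over distinct indices tend to zero. Each of them is bounded in absolute value by
\[
C\Big\{\mathrm{tr}B^4+\sum_i\Big(\sum_jB_{ij}^2\Big)^2\Big\}\le C\|B\|_\op^2\|B\|_F^2\to0.
\]

(2). The variance of $\|B\|_F^2$ is $O(1/n)$. Separating distinct from repeated indices gives
\[
E\|B\|_\op^4\le E\,\mathrm{tr}B^4\le C\|K\|_\op^2EK^2+CEK^4/n\to0.
\]
Next, $n\|K\mu\|_2^2\le\|K\|_\op q_n=o(q_n)$. The $U$-statistic $\langle\mu,B\mu\rangle$ has mean $q_n$. Its variance and $E\|B\mu\|^2$ are both at most $Cn\|K\mu\|_2^2+o(1)$, and the claims follow.

(3). The centering that defines $A$ removes terms of the form $c_i+c_j$. Hence $-A_{ij}=K_D(X_i,X_j)-g_i-g_j$ for $i\neq j$, where
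\[
g_i=\frac{r_i}{n-2}-\frac{\sum_lr_l}{2(n-1)(n-2)},\qquad r_i=\sum_{l\ne i}K_D(X_i,X_l).
\]
Since $Er_i^2\le Cn$, we have $\|g\|=O_p(1)$. So the matrix $B'$ with off-diagonal entries $(g_i+g_j)/(n-1)$ has $\|B'\|_F=O_p(n^{-1/2})$. The rows of $A$ sum to zero, so we may assume that $E\mu(X)=0$. Then $\|\mu\|$ and $\|\sum_i\mu_i\|$ are $o_p(\sqrt n)$. Thus $\|B'\mu\|=o_p(1)$ and
\[
|\langle\mu,B'\mu\rangle|\le\frac{2\|g\|\|\mu\|}{n-1}\Big(\Big\|\sum_i\mu_i\Big\|+\|\mu\|\Big)=o_p(1).
\]
As $-A/(n-3)=\frac{n-1}{n-3}(B-B')$, part (3) follows from part (2).
\end{proof}

We apply part (1) conditionally on the covariates, passing to subsequences along which its hypotheses hold almost surely. Suppose that the triples $(X_i,\Psi_i,\Psi_i^0)$ are i.i.d., that $\Psi_i^0$ is independent of $X_i$, and that $\sup_xE[\|\Psi_1-\Psi_1^0\|^2\mid X_1=x]\to0$. With $\mu(x)=E[\Psi_1\mid X_1=x]$, the lemma gives
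\begin{equation}\label{expand}
\langle\Psi,B\Psi\rangle=W_n+q_n+o_p(1+q_n),\qquad q_n=nQ_K(\mu).
\end{equation}

\subsection*{The best test}
We prove Theorem~\ref{upper} first, because its statistic is used in the lower bound.

\medskip\noindent{\bf Proof of Theorem \ref{upper}.}
Condition on the pilot sample, and take $\Psi_i=\psi(\check\eta_i)$ and $\Psi_i^0=\psi(\varepsilon_i)$. The variable $\eta=\{Y-m(X)\}/\sigma_0(X)$ equals $(1+\delta\zeta)^{1/2}\varepsilon$ under $H_{0n}$ and $(1+\delta s(X))^{1/2}\varepsilon$ under $H_{1n}$. Also $|\check\eta-\eta|\le\check r(X)(1+|\eta|)$ and $|\psi'(y)|\le C(1+|y|)$. So $|\Psi_i-\Psi_i^0|\le o(1)(1+\varepsilon_i^2)$, and (\ref{expand}) holds for $T_n$ with $W_n\to N(0,1)$.

The function $\mu(x)$ differs from $E[\psi(\eta)\mid X=x]$ by at most $C\check r(x)$. By Assumption 3, this changes $\sqrt{q_n}$ by $o_p(1)$. Under $H_{0n}$ the conditional mean of $\psi(\eta)$ is constant. Hence $q_n=o_p(1)$, and the level tends to $\alpha$.

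Under $H_{1n}$ the conditional mean is $g(\delta s)$, where $g(t)=E\psi((1+t)^{1/2}\varepsilon)$ and $g'(0)^2=I_\psi$. By (\ref{poinc}) and (\ref{lin}),
\[
nQ_{K_H}(g(\delta s))\ge\frac{n\delta^2}{\sqrt{2N_k}}\{\kappa I_\psi-o(1)\}
\]
uniformly over $\cS$. Since $N_k\sim p^k/k!$, the power bound follows.

Assumption 1 allows differentiation of $\int\psi f_t$ and $\int f_t$ under the integral sign. So $g'(0)$ is the covariance of $\psi(\varepsilon)$ with the score $-\{1+\varepsilon f'(\varepsilon)/f(\varepsilon)\}/2$, which has mean zero and variance $I$. Smooth compactly supported functions are dense in $L^2(f)$, and therefore $\sup_\psi I_\psi=I$. For normal errors the score is $(\varepsilon^2-1)/2$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{lower}.}
We may take the data to be $(X_i,\eta_i)$. Let $P_0$ be the null law with error density $\bar f=Ef_{\delta\tau(Z)}$, which belongs to $\cF$. Let $P_1$ be the mixture over $\xi$ of the alternatives with direction $\tau(G)$. Under $P_0$ and $P_1$, a single observation has the same law.

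By Assumption 1, the squared Hellinger distance between $f_t$ and $f_{t'}$ is at most $C(t-t')^2$. By Lemma~\ref{field}, the samples with directions $s_\xi$ and $\tau(G)$ are therefore at squared Hellinger distance $O_p(n\delta^2/D)=o_p(1)$. Hence
\begin{equation}\label{red}
\inf_{s\in\cS}E_s\phi_n\le E_1\phi_n+o(1).
\end{equation}
Let $\Lambda_n=dP_1/dP_0$ and $\Delta=c\,ab^2I\sqrt{k!/2}$.

\emph{Step 1: $\limsup E_0\Lambda_n^2\le e^{\Delta^2}$.} Define elements of $L^2(\R)$ by
\[
\ell_n(z)=\frac{f_{\delta\tau(z)}-\bar f}{\delta\sqrt{\bar f}},\qquad \ell=\frac{\partial_tf_t|_{t=0}}{\sqrt f}.
\]
Then $E\ell_n(Z)=0$ and $\|\ell\|^2=I$. By Assumption 1, $\ell_n$ is $C$-Lipschitz in $z$, and dominated convergence gives $E\|\ell_n(Z)-bZ\ell\|^2\to0$. If $G'$ is an independent copy of $G$, then
\[
E_0\Lambda_n^2=E(1+\delta^2H)^n\le Ee^{n\delta^2H},\qquad H=E_X\langle\ell_n(G(X)),\ell_n(G'(X))\rangle .
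\]
Let $H_0=b^2I\,E_X[GG']$. The function $h(z,z')=\langle\ell_n(z),\ell_n(z')\rangle-b^2Izz'$ has Gaussian mean zero in each argument, and it tends to zero in mean square. In terms of its Hermite coefficients $h_{ij}$,
\[
E(H-H_0)^2=\sum_{i,j\ge1}h_{ij}^2\,ER(X,X')^{i+j}\le ER^2(X,X')\sum_{i,j}h_{ij}^2=o(1/D).
\]
Furthermore,
\[
E_X[GG']=\frac a{D_k}\sum_l\xi_{kl}\xi'_{kl}+\frac{1-a}{D_{k+1}}\sum_l\xi_{k+1,l}\xi'_{k+1,l},
\]
so $\sqrt D\,E_X[GG']\to N(0,a^2)$. Since $n\delta^2/\sqrt D\to c\sqrt{k!}$, we obtain $n\delta^2H\to N(0,2\Delta^2)$ in distribution.

It remains to check uniform integrability. The map $\xi\mapsto G$ is $D^{-1/2}$-Lipschitz into $L^2(P_X)$. Given $G'$, the variable $H$ is thus a centered function of $\xi$ with Lipschitz constant at most $CD^{-1/2}(1+\|G'\|_2)$. Consequently
\[
Ee^{2n\delta^2H}\le E\exp\{C(1+\|G'\|_2^2)\}.
\]
This is bounded for large $n$, because $\|G'\|_2^2$ is a convex combination of variables $\chi^2_{D_j}/D_j$ with $D_j\to\infty$. Hence $Ee^{n\delta^2H}\to e^{\Delta^2}$.

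\emph{Step 2: from the second moment to the power.} We show that one statistic accounts for almost all of this second moment, in the spirit of Janson (1995). Let $T_n$ be computed from the true $\eta_i$. Under $P_0$ it tends to $N(0,1)$. Since $\|\tau(G)-bG\|_2=o_p(1)$, (\ref{EG}) gives $\cE(\tau(G))\to ab^2$ in probability. We apply (\ref{lin}) and (\ref{expand}) given $\xi$, and find that $T_n\to N(\Delta_\psi,1)$ under $P_1$, where $\Delta_\psi=\Delta I_\psi/I$.

Let $g_\infty(z)=\exp(\Delta_\psi z-\Delta_\psi^2/2)$ and $g_N=\min(g_\infty,N)$. As $E_0[\Lambda_ng_N(T_n)]=E_1g_N(T_n)$, Step 1 gives
\[
\limsup E_0\{\Lambda_n-g_N(T_n)\}^2\le e^{\Delta^2}-e^{\Delta_\psi^2}+E\{g_\infty(Z)-g_N(Z)\}^2 .
\]
Also
\[
E_0[\phi_ng_N(T_n)]\le g_N(z_\alpha)E_0\phi_n+E_0\{g_N(T_n)-g_N(z_\alpha)\}_+ .
\]
Since $g_N$ is nondecreasing, the upper limit of the right side is at most $E[g_N(Z)1\{Z>z_\alpha\}]\le\Phi(\Delta_\psi-z_\alpha)$. By the Cauchy--Schwarz inequality, and on letting $N\to\infty$,
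\[
\limsup E_1\phi_n\le\Phi(\Delta_\psi-z_\alpha)+\big(e^{\Delta^2}-e^{\Delta_\psi^2}\big)^{1/2}.
\]
Now let $I_\psi\to I$, use (\ref{red}), and let $ab^2\to\kappa$. \hfill$\Box$

\subsection*{The distance covariance test}
Write $Q=Q_{K_D}$ and $\lambda_p=\Gamma(k-\frac12)\,p^{1/2-k}/\sqrt{2\pi}$. Note that $D\lambda_p\asymp\sqrt p$. Let $F_t$ be the distribution function of $f_t$, and define
\[
\Psi(y)=\sqrt2\,(1\{y\le\cdot\}-F_0)\in L^2(\R),\qquad g(t)=E\Psi((1+t)^{1/2}\varepsilon)=\sqrt2\,(F_t-F_0).
\]
Then $\|\Psi(y)-\Psi(y')\|^2=2|y-y'|$ and $E\langle\Psi(\varepsilon_1),\Psi(\varepsilon_2)\rangle^2=V$. We have $\partial_tF_t(y)=-yf_t(y)/\{2(1+t)\}$, and $yf(y)$ is square integrable. So $g$ is $C^1$ and $\|g'(0)\|^2=J$.

\begin{lemma}\label{signal}
Under Assumptions 1 and 2, $\inf_{s\in\cS}Q(g(\delta s))=\{\kappa J+o(1)\}\delta^2\lambda_p$.
\end{lemma}

\begin{proof}
We have $\|z\|=(2\pi)^{-1/2}\int_0^\infty(1-e^{-\rho\|z\|^2/2})\rho^{-3/2}d\rho$. For centered $u$ this gives
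\begin{equation}\label{mix}
Q(u)=\frac1{\sqrt{2\pi}}\int_0^\infty Q_\rho(u)\rho^{-3/2}d\rho,\qquad Q_\rho(u)=E\big[e^{-\rho\|X-X'\|^2/2}\langle u(X),u(X')\rangle\big].
\end{equation}

\emph{Lower bound.} Define $r\in(0,1)$ by $\rho=r/(1-r^2)$, and let $\omega(x)=\exp\{-\rho(1-r)\|x\|^2/2\}$. By (\ref{mehler}),
\[
Q_\rho(u)=(1-r^2)^{p/2}\sum_{j\ge0}r^j\|\Pi_j(\omega u)\|_2^2 .
\]
This is nonnegative, and for $r\le1/2$ it is at least $(1-r^2)^{p/2}r^k\cE(\omega u)$.

Take any sequence $s\in\cS$, and let $u$ be $g(\delta s)/\delta$ minus its mean. By (\ref{poinc}) and (\ref{lin}), $\|u\|_2\le C$ and $\liminf\cE(u)\ge\kappa J$. Let $\rho=t/p$ with $t$ fixed. Then $r\sim t/p$, $(1-r^2)^{p/2}\to1$, and $\omega\to e^{-t/2}$ in $L^4$. Hence
\[
\|\Pi_j(\omega u-e^{-t/2}u)\|_2\le3^{j/2}\|\omega-e^{-t/2}\|_4\|u\|_2\to0,
\]
and so $\liminf p^kQ_{t/p}(u)\ge t^ke^{-t}\kappa J$. Substituting $\rho=t/p$ in (\ref{mix}) and applying Fatou's lemma gives $\liminf Q(u)/\lambda_p\ge\kappa J$.

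\emph{Upper bound.} For independent standard normal $Z$ and $Z'$,
\[
Ee^{-\rho(Z-Z')^2/2}=(1+2\rho)^{-1/2},\qquad E[ZZ'e^{-\rho(Z-Z')^2/2}]=\rho(1+2\rho)^{-3/2}.
\]
So (\ref{mix}) and the beta integral give
\[
Q(x_1\cdots x_k)=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\rho^{k-3/2}\,d\rho}{(1+2\rho)^{p/2+k}}\sim\lambda_p .
\]
The functions $h_k\mathcal Y_{kl}$ are an orthonormal basis of the homogeneous harmonic polynomials of degree $k$, and $x_1\cdots x_k$ is a unit vector of this space. The space is irreducible and $Q$ is rotation invariant, so $Q(h_k\mathcal Y_{kl})=Q(x_1\cdots x_k)$ for all $l$. By orthogonality and the bound on the trace of $K_D$,
\[
\sum_lQ((h_k-1)\mathcal Y_{kl})\le\sqrt{2p}\,\|h_k-1\|_2^2=o(D\lambda_p),\qquad
\sum_lQ(\mathcal Y_{k+1,l})\le\sqrt{2p}=o(D_{k+1}\lambda_p).
\]
Therefore $E_\xi Q(G)\sim a\lambda_p$.

With $s_\xi$ from Lemma~\ref{field}, write
\[
g(\delta s_\xi)/\delta=b\,g'(0)G+u_1(G)+u_2,\qquad u_1(z)=g(\delta\tau(z))/\delta-b\,g'(0)z .
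\]
Here $E\|u_1(Z)\|^2\to0$. We apply (\ref{weak}) to $u_1-Eu_1(Z)$ and each eigenfunction of $K_D$, and obtain
\[
E_\xi Q(u_1(G))\le\sqrt{2p}\,D^{-1}E\|u_1(Z)\|^2=o(\lambda_p).
\]
On $\Omega_n$ we have $\|u_2\|_2\le C\|s_\xi-\tau(G)\|_2$, so $E_\xi[1_{\Omega_n}Q(u_2)]\le C\|K_D\|_\op/D=o(\lambda_p)$. Altogether,
\[
E_\xi[Q(g(\delta s_\xi))\mid\Omega_n]\le\{ab^2J+o(1)\}\delta^2\lambda_p .
\]
The infimum over $\cS$ is at most this average. It remains to let $ab^2\to\kappa$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{dcov}.}
Let $B=-A/(n-3)$. Let $e_i(u)$ be the standardized residual at the parameter $\gamma_0+u/\sqrt n$, and put $e_i=e_i(0)=\eta_i$. The rows of $B$ sum to zero, so
\[
S(u):=-\sum_{i\ne j}B_{ij}|e_i(u)-e_j(u)|=\sum_{i\ne j}B_{ij}\langle\Psi(e_i(u)),\Psi(e_j(u))\rangle .
\]
We have $n\hat U_n=S(\sqrt n(\hat\gamma-\gamma_0))$. By (\ref{expand}) with $\Psi_i=\Psi(e_i)$ and $\Psi_i^0=\Psi(\varepsilon_i)$,
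\begin{equation}\label{S0}
S(0)=W_n+q_n+o_p(1+q_n),\qquad W_n\to N(0,V).
\end{equation}
Here $q_n=0$ under $H_{0n}$, and $q_n=nQ(g(\delta s))$ under $H_{1n}$. This holds along every sequence of laws. In view of Lemma~\ref{signal}, both parts of the theorem follow once we show, for each fixed $M_0$, that
\begin{equation}\label{equi}
\sup_{\|u\|\le M_0}|S(u)-S(0)|=o_p(1+q_n).
\end{equation}

We condition on the covariates, and let constants depend on $M_0$. The $e_i$ are independent with bounded second moments. By Assumption 4, on bounded sets of $u$,
\begin{equation}\label{der}
\|\nabla e_i(u)\|\le Cn^{-1/2}(1+|e_i|),\qquad\|\nabla^2e_i(u)\|\le Cn^{-1}(1+|e_i|).
\end{equation}
Let $(e_j')$ be an independent copy of $(e_j)$, and let $k_{ij}'=1+|e_i|+|e_j'|$. For each fixed $C_1$,
\begin{equation}\label{ac}
\max_{i,j}E\big[k'_{ij}\,1\{|e_i-e_j'|\le C_1n^{-1/2}k'_{ij}\}\big]=O(n^{-1/2}).
\end{equation}
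Indeed, for large $n$ the event implies $|e_j'|\le1+3|e_i|$, and $e_j'$ has a bounded density.

\emph{Fixed $u$.} Let $\Theta_i=\Psi(e_i(u))-\Psi(e_i)$. By (\ref{der}), $E\|\Theta_i\|^2=O(n^{-1/2})$. We also have
\[
|\langle\Psi(y+t)-\Psi(y),\Psi(y'+t')-\Psi(y')\rangle|\le2|t|\,1\{|y-y'|\le|t|+|t'|\},
\]
so (\ref{ac}) with $j=i$ gives $\|E\Theta_i\|^2=O(1/n)$. Thus $\|E\Theta\|=O(1)$.

In $S(u)-S(0)=2\langle\Theta,B\Psi\rangle+\langle\Theta,B\Theta\rangle$, split $\Theta$ and $\Psi$ into their means and centered parts. The terms with two centered factors have second moment $O(n^{-1/2}\|B\|_F^2)$. The terms that contain $\mu=E\Psi$ are $O_p(\|B\mu\|)$. The remaining terms are $O_p(\|BE\Theta\|)=O_p(\|B\|_\op)$. By Lemma~\ref{quad}(3), $S(u)-S(0)=o_p(1+q_n)$.

\emph{Uniformity.} We use the inequality $\big||y+t|-|y|-t\,\mathrm{sgn}\,y\big|\le2|t|1\{|y|\le|t|\}$. Put
\[
\dot S(u)=-\sum_{i\ne j}B_{ij}\,\mathrm{sgn}\{e_i(u)-e_j(u)\}\,\nabla\{e_i(u)-e_j(u)\}
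\]
and $k_{ij}=1+|e_i|+|e_j|$. By (\ref{der}), for all $u$ and $u'$ in a fixed ball,
\begin{equation}\label{tay}
|S(u)-S(u')-\dot S(u')^\top(u-u')|\le\|u-u'\|\,\Xi_n,
\end{equation}
where
\[
\Xi_n=C\sum_{i\ne j}|B_{ij}|k_{ij}\big[n^{-1}+n^{-1/2}1\{|e_i-e_j|\le Cn^{-1/2}k_{ij}\}\big].
\]
By (\ref{ac}), $E\Xi_n\le Cn^{-1}\sum|B_{ij}|\le C\|B\|_F$, so $\Xi_n=O_p(1)$.

Take a cubic grid of fixed mesh $\nu\le1$. Applying (\ref{tay}) to neighboring grid points gives $\nu\|\dot S(u')\|\le C\nu\Xi_n+o_p(1+q_n)$ at each of the finitely many grid points $u'$ needed to cover the ball. A second application bounds the supremum in (\ref{equi}) by $C\nu\Xi_n+o_p(1+q_n)$. Since $\nu$ is arbitrary, (\ref{equi}) follows. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{boot}.}
Let $\tilde\eta_i$ be the standardized residuals that are resampled. Under both hypotheses, $E\eta=0$, $E\eta^2=1$ and $E\eta^4\le C$. Together with (\ref{der}), this gives
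\begin{equation}\label{res}
\max_i|\tilde\eta_i-\eta_i|/(1+|\eta_i|)=O_p(n^{-1/2}).
\end{equation}
Condition on the data. Define $S^*(u)$ in the same way as $S(u)$, from the bootstrap sample at the parameter $\hat\gamma+u/\sqrt n$. Now $e_i=\varepsilon_i^*$. These variables are i.i.d., so $B\mu=0$.

By (\ref{res}) and $|\eta_i-\varepsilon_i|\le\delta^{1/2}|\varepsilon_i|$, the empirical law of the $\tilde\eta_i$ tends to $f$ in the $L^1$ Wasserstein distance, in probability. We can therefore couple each $\varepsilon_i^*$ with a variable $\varepsilon_i'$ of density $f$ so that, given the data, $E\|\Psi(\varepsilon_i^*)-\Psi(\varepsilon_i')\|^2=o_p(1)$. By Lemma~\ref{quad}, the conditional law of $S^*(0)$ tends to $N(0,V)$ in probability.

The proof of (\ref{equi}) used only independence, bounded second moments, (\ref{der}), (\ref{ac}), and the bounds on $B$ and $B\mu$. Of these, only (\ref{ac}) needs a new check. Its left side is now an average over the $n^2$ pairs $(\tilde\eta_i,\tilde\eta_j)$. By (\ref{res}), with probability arbitrarily close to one it is at most a constant times the same average over the pairs $(\eta_i,\eta_j)$, with a larger $C_1$. This last average has expectation $O(n^{-1/2})$, since its diagonal contributes $O(1/n)$. So (\ref{ac}) holds in probability, and $n\hat U_n^*=S^*(0)+o_p(1)$.

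It follows that $c_n^*\to z_\alpha\sqrt V$ in probability. The limit in (\ref{S0}) is continuous, so the level and the power are those of Theorem~\ref{dcov}. \hfill$\Box$

\end{document}
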